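\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Lb}{\mathbf{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ve}{\varepsilon}
\newcommand{\CC}{$\mathbf{C}^*)$}
\newcommand{\DD}{$\mathbf{D})$}

\title{Robust asymptotic efficiency in a semimartingale regression model.\\
A short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof that the model selection procedure of
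Konev and Pergamenshchikov attains the Pinsker constant for the robust risk.
The upper bound comes from factoring a difference of squares, and the lower
bound from Pythagoras' theorem and Chebyshev's inequality. For smoothness
$k\ge3$ the upper bound needs a condition that the original proof uses but
the original statement omits. We show that the bound is false without it, and
that a small change of the penalty makes the condition unnecessary.
\end{abstract}

\section{Introduction}\label{sec:In}

This paper concerns the efficient estimation of a $1$-periodic function $S$
from the observations
\begin{equation}\label{model}
\mathrm{d}y_t=S(t)\dd t+\mathrm{d}\xi_t,\qquad 0\le t\le n,
\end{equation}
where $n$ is an integer and $\xi$ is a semimartingale with unknown law $Q$.
For each $f\in\cL_2[0,n]$ the integral $I_n(f)=\int_0^nf\dd\xi$ is supposed to
exist and to satisfy
\begin{equation}\label{noise}
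\E_QI_n(f)=0,\qquad \E_QI_n^2(f)\le\sigma^*\int_0^nf^2(t)\dd t .
\end{equation}
The level $\sigma^*=\sigma_n^*$ stays bounded away from $0$ and $\infty$ as
$n\to\infty$. Let $\|\cdot\|$ be the norm of $\cL_2[0,1]$. The risk of an
estimate $\wt S$, and its robust risk over a family $\cQ_n^*$ of noise laws, are
\[
\cR_Q(\wt S,S)=\E_{Q,S}\|\wt S-S\|^2,\qquad
\cR_n^*(\wt S,S)=\sup_{Q\in\cQ_n^*}\cR_Q(\wt S,S).
\]

We use the basis $\phi_1=1$, $\phi_{2i}(t)=\sqrt2\cos2\pi it$,
$\phi_{2i+1}(t)=\sqrt2\sin2\pi it$ $(i\ge1)$, and write $\theta_j=(S,\phi_j)$.
For an integer $k\ge1$ and $r>0$, the Sobolev ball $W_r^k$ consists of the
$k$ times continuously differentiable $1$-periodic functions with
\[
\sum_{i=0}^k\|S^{(i)}\|^2=\sum_{j\ge1}a_j\theta_j^2\le r,\qquad
a_j=\sum_{i=0}^k(2\pi[j/2])^{2i}.
\]
Here $[x]$ is the integer part of $x$. About these coefficients we need only that
\begin{equation}\label{aj}
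a_j\ge j^2,\qquad \lim_{j\to\infty}a_j/j^{2k}=\pi^{2k}.
\end{equation}

Our aim is a simpler proof of the main result of Konev and Pergamenshchikov
\cite{KP2}: their model selection procedure, which does not know $k$, $r$ or
$Q$, is asymptotically minimax on $W_r^k$ for the robust risk.

One point of that result has to be corrected. The lower bound and the value of
the minimax risk are proved below under the hypotheses of \cite{KP2}, and so
is the upper bound for $k=1,2$. For $k\ge3$ the upper bound as printed is
false (Proposition~\ref{Pr:Ex}). We prove it under a condition \DD\ on which
the argument of \cite{KP2} tacitly relies, and also without \DD\ for a slightly
larger penalty.

The upper bound in \cite{KP2} rests on the oracle inequality of \cite{KP1}.
The proof there controls three separate random maxima and absorbs them by
repeated use of $2ab\le\rho a^2+b^2/\rho$, where $\rho>0$ is the penalty
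parameter. We work with the square root of the risk. Then one maximum
suffices, nothing has to be absorbed, and $\rho=0$ is allowed. The ingredients
have a history. Dividing the fluctuations of the criterion by the risk and
summing their moments over the candidates is the method of Li \cite{Li}; see
\cite{CGPT} for Gaussian oracle inequalities that lead to sharp adaptation.
Oracle inequalities for the unsquared error appear in Kneip \cite{Kn} and in
Bellec and Zhang \cite[Section 3.3]{BZ}.

The lower bound is Pinsker's theorem \cite{Pi}. In \cite{KP2} it is derived,
following \cite{GP}, from smoothed local bases and the van Trees inequality.
Belitser and Levit \cite{BL} apply that inequality directly to the
coefficients. Closest to our argument is the classical proof, given in
\cite[Chapter 3]{Ts2} and in quantitative form in \cite{Al}. It passes to a
sequence model, confines the estimate to the ellipsoid, and computes the Bayes
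risk for a Gaussian prior. It then needs an exponential inequality, because
the prior mass outside the ellipsoid must be small compared with the risk
itself. We keep Pinsker's prior, but use the fact that a shift can shorten a
Gaussian vector in only one direction (Proposition~\ref{Pr:Ga}). The outside
mass then merely has to tend to zero, and no likelihood, sufficiency argument
or restriction on the estimate is needed. The underlying phenomenon, that
Pinsker's bound governs the loss and not only its mean, is known from
Tsybakov \cite{Ts1}.

Section~\ref{sec:Or} describes the procedure and states the oracle inequality.
The main results are in Section~\ref{sec:Mr}. Section~\ref{sec:Ex}, which is
not used afterwards, discusses condition \DD. The two bounds are proved in
Sections~\ref{sec:Up} and~\ref{sec:Lo}, with two short Gaussian computations
left to the Appendix.

\section{Oracle inequality for the robust risk}\label{sec:Or}

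We recall the procedure of \cite{KP1,KP2}. Put
\[
\wh\theta_j=\frac1n\int_0^n\phi_j\dd y=\theta_j+\frac{\xi_{j,n}}{\sqrt n},
\qquad \xi_{j,n}=\frac{I_n(\phi_j)}{\sqrt n},\qquad
\wh\sigma=\sum_{\sqrt n<j\le n}\wh\theta_j^{\,2}.
\]
A finitely supported sequence $\gamma=(\gamma_j)$ in $[0,1]$ defines the
estimate $\wh S_\gamma=\sum_j\gamma_j\wh\theta_j\phi_j$, whose risk is
\begin{equation}\label{risk}
\cR_Q(\wh S_\gamma,S)=\sum_j(1-\gamma_j)^2\theta_j^2
+\frac1n\sum_j\gamma_j^2\,\E_Q\xi_{j,n}^2 .
\end{equation}
The selected estimate is $\wh S_*=\wh S_{\wh\gamma}$, where $\wh\gamma$
minimizes the cost
\begin{equation}\label{cost}
J_n(\gamma)=\sum_j(\gamma_j^2-2\gamma_j)\wh\theta_j^{\,2}
+\frac{\wh\sigma}{n}\sum_j(2\gamma_j+\rho\gamma_j^2)
\end{equation}
over a finite set $\Gamma$. We allow any $\rho=\rho_n\in[0,1]$ with
$\rho_n\to0$, which is weaker than the requirement in \cite{KP2}.

Call a positive sequence \emph{slow} if it is $o(n^\delta)$ for every
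$\delta>0$. Let $k^*\to\infty$ with $k^*=o(\ln n)$, and let $0<\ve\le1$ tend
to $0$ with $1/\ve$ slow. The set $\Gamma$ consists of the sequences
$\gamma^\alpha$, where $\alpha=(\beta,t)$, $\beta$ is an integer in $[1,k^*]$,
$t\in\{\ve,2\ve,\dots,[\ve^{-2}]\ve\}$, and
\[
\gamma^\alpha_j=
\begin{cases}
1,& j\le\omega_\alpha/(1+\ln n),\\
\bigl(1-(j/\omega_\alpha)^\beta\bigr)_+,&\text{otherwise},
\end{cases}
\]
\[
\omega_\alpha=(\tau_\beta tn)^{1/(2\beta+1)},\qquad
\tau_\beta=\frac{(\beta+1)(2\beta+1)}{\pi^{2\beta}\beta}.
\]
Thus $\nu=\operatorname{card}\Gamma$ is slow. Since $\tau_\beta<1$, every
$\gamma\in\Gamma$ vanishes for
\[
j>\mu:=(n/\ve)^{1/3}=n^{1/3+o(1)} .
\]

We turn to the noise. As in \cite{KP2}, let
$\sigma(Q)=\limsup_n\max_{j\le n}\E_Q\xi_{j,n}^2$ and
\[
\Lb_{1,n}(Q)=\sup_{\max|x_j|\le1}
\Bigl|\sum_jx_j\bigl(\E_Q\xi_{j,n}^2-\sigma(Q)\bigr)\Bigr|,\qquad
\Lb_{2,n}(Q)=\sup_{|x|\le1}\operatorname{Var}_Q\sum_jx_j\xi_{j,n}^2 .
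\]
Here $|x|$ is the Euclidean norm, and $x$ has at most $n$ nonzero terms. Let
$Q_0$ be the law of $\sqrt{\sigma^*}\,w$, where $w$ is a standard Brownian
motion, and let $l_n\to\infty$ be slow. The hypothesis of \cite{KP2} is the
first of the following two conditions.

\medskip\noindent
\CC\ {\sl The family $\cQ_n^*$ contains $Q_0$, and each of its members
satisfies \eqref{noise} and $\Lb_{1,n}(Q)+\Lb_{2,n}(Q)\le l_n$.}

\medskip\noindent
\DD\ {\sl Each $Q\in\cQ_n^*$ satisfies $\Lb_{2,n}(Q)\le l_n\,\sigma(Q)$.}

\begin{theorem}\label{Th:Or}
Assume \CC. Put $\kappa=l_n$ if \DD\ holds, and $\kappa=l_n\sqrt\mu$
otherwise. Let $n$ be so large that $1\le l_n\le n$ and $\mu\le\sqrt n$. Then
for all $S\in W_r^k$
\begin{equation}\label{oracle}
\sqrt{\cR_n^*(\wh S_*,S)}\le
\min_{\gamma\in\Gamma}\sqrt{(1+\rho)\,\cR_n^*(\wh S_\gamma,S)}
+C\sqrt{\frac{\nu\kappa}{n}},
\end{equation}
where $C$ depends only on $r$ and $\sup_n\sigma_n^*$.
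\end{theorem}

The proof is in Section~\ref{sec:Un}.

\begin{remark}
Since $l_n$ may be enlarged, \DD\ says only that
$\sup_Q\Lb_{2,n}(Q)/\sigma(Q)$ is slow. Theorem 2.1 of \cite{KP2} takes its
remainder term from \cite{KP1} and asserts that it is slow. That term exceeds
$\Lb_{2,n}(Q)/\sigma(Q)$ by \cite[(2.19) and Theorem 2.5]{KP1}, so the
assertion can hold uniformly in $Q$ only under \DD. The later paper
\cite[condition $\mathbf H_0$]{KP3} bounds $\sigma(Q)$ away from zero. Under
\CC, such a bound, uniform in $n$, implies \DD.
\end{remark}

\section{Main results}\label{sec:Mr}

The Pinsker constant for the model \eqref{model} is
\[
R^*_{k,n}=\bigl((2k+1)r\bigr)^{1/(2k+1)}
\left(\frac{\sigma_n^*k}{(k+1)\pi}\right)^{2k/(2k+1)} .
\]
We write $\Delta_n=R^*_{k,n}\,n^{-2k/(2k+1)}$, and denote by $\Pi_n$ the set of
all estimates based on $(y_t)_{0\le t\le n}$. The next three statements are
numbered as their counterparts in \cite{KP2}.

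\begin{theorem}\label{Th:Up}
Assume \CC, and if $k\ge3$ assume also \DD. Then
\begin{equation}\label{upper}
\limsup_{n\to\infty}\ \Delta_n^{-1}\sup_{S\in W_r^k}\cR_n^*(\wh S_*,S)\le1 .
\end{equation}
If $|\gamma|^2/(n\ln n)$ is added to the cost \eqref{cost}, then \eqref{upper}
holds for every $k$ under \CC\ alone.
\end{theorem}

\begin{theorem}\label{Th:Lo}
Under \CC, for every $k\ge1$,
\[
\liminf_{n\to\infty}\ \Delta_n^{-1}\inf_{\wt S\in\Pi_n}\sup_{S\in W_r^k}
\cR_n^*(\wt S,S)\ge1 .
\]
\end{theorem}

Together with the second assertion of Theorem~\ref{Th:Up}, or with
Theorem~\ref{Th:Kn} below, this determines the minimax risk.

\begin{corollary}
Under \CC, for every $k\ge1$,
\[
\lim_{n\to\infty}\ \Delta_n^{-1}\inf_{\wt S\in\Pi_n}\sup_{S\in W_r^k}
\cR_n^*(\wt S,S)=1 .
\]
\end{corollary}

\begin{remark}
One computation gives the constant in both bounds. Put
\[
v=\sigma^*/n,\qquad \omega=(\tau_kr/v)^{1/(2k+1)},\qquad \lambda(x)=1-x^k .
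\]
Since $\int_0^1\lambda=k/(k+1)$ and
$\int_0^1\lambda(1-\lambda)=1/(\pi^{2k}\tau_k)$, we have
\begin{equation}\label{const}
v\omega\int_0^1\lambda=\Delta_n,\qquad
v\omega\int_0^1\lambda(1-\lambda)=\frac{r}{(\pi\omega)^{2k}} .
\end{equation}
\end{remark}

\section{Examples}\label{sec:Ex}

The example in \cite[Section 4]{KP2} is $\xi=\varrho_1w+\varrho_2z$, where $z$
is a compound Poisson process with standardized jumps $Y_i$,
$\E Y_1^4<\infty$, and where $\sigma(Q)\le\sigma^*$ and
$\varrho_2^2\le\sqrt{l_n}$. By \cite[Theorem 2.2]{KP1},
\[
\Lb_{2,n}(Q)\le4\sigma(Q)\bigl(\sigma(Q)+\varrho_2^2\,\E Y_1^4\bigr).
\]
So this family satisfies \DD\ for large $n$, although $\sigma(Q)$ can be
arbitrarily small. The next example shows that \DD\ cannot simply be dropped.

\begin{proposition}\label{Pr:Ex}
For every large $n$ there is a semimartingale law $Q$ satisfying
\eqref{noise}, with $\sigma(Q)>0$, $\Lb_{1,n}(Q)=0$ and $\Lb_{2,n}(Q)\le12$,
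such that
\[
\cR_Q(\wh S_*,0)\ge n^{-5/6}/900 .
\]
Hence the families $\{Q_0,Q\}$ satisfy \CC\ for large $n$, but violate
\eqref{upper} for every $k\ge3$.
\end{proposition}

\begin{proof}
Let $d=[\mu]$ and $\sigma=d^{-1/2}$. For large $n$ we have
$n^{1/3}\le d\le\sqrt n$ and $\sigma\le\sigma^*$. The functions
$\psi_j=n^{-1/2}\phi_j\one_{[0,n]}$ are orthonormal on $[0,\infty)$; put
$g_j=\int\psi_j\dd w$. Let $\eta$ be independent of $w$, equal to $2$ with
probability $1/5$ and to $1/2$ otherwise. Then $\E\eta^2=1$ and $\E\eta^4<4$.
Let $Q$ be the law of
\[
\xi_t=\sqrt\sigma\Bigl(w_t+(\eta-1)\sum_{j\le d}g_j\int_0^t\psi_j(u)\dd u\Bigr),
\qquad t\ge0 .
\]
In other words, the vector $g=(g_1,\dots,g_d)$, which is independent of the
remaining part of $w$, is replaced by $\eta g$. Both vectors have positive
densities. So $Q$ is equivalent to the law of $\sqrt\sigma\,w$, and it is a
semimartingale law by Girsanov's theorem.

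Let $P$ be the projection onto the span of $\psi_1,\dots,\psi_d$. Then
\[
\int f\dd\xi=\sqrt\sigma\Bigl(\int(f-Pf)\dd w+\eta\int Pf\dd w\Bigr)
\]
has mean $0$ and variance $\sigma\int f^2$. This gives \eqref{noise},
$\sigma(Q)=\sigma$ and $\Lb_{1,n}(Q)=0$. Moreover, $\xi_{j,n}$ equals
$\sqrt\sigma\,\eta g_j$ for $j\le d$ and $\sqrt\sigma\,g_j$ for $j>d$.
Conditioning on $\eta$, we get for $|x|\le1$
\[
\operatorname{Var}\sum_jx_j\xi_{j,n}^2
\le\sigma^2\,\E\eta^4\Bigl(2|x|^2+\Bigl(\sum_{j\le d}x_j\Bigr)^2\Bigr)
\le4\sigma^2(2+d)\le12 .
\]

Now let $S=0$, and take $\gamma=\gamma^\alpha$ with $\alpha=(1,[\ve^{-2}]\ve)$.
Since $\omega_\alpha\sim(6/\pi^2)^{1/3}d$, we have
$\sum_j\gamma_j\ge\omega_\alpha/2-1\ge d/3$ for large $n$. By \eqref{cost} and
the choice of $\wh\gamma$,
\begin{align*}
\sum_j\gamma_j(\xi_{j,n}^2-3\wh\sigma)&\le-nJ_n(\gamma)\le-nJ_n(\wh\gamma)\\
&\le2\sum_j\wh\gamma_j\xi_{j,n}^2
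\le2\sqrt n\,\|\wh S_*\|\Bigl(\sum_{j\le d}\xi_{j,n}^2\Bigr)^{1/2}.
\end{align*}
The variable $\wh\sigma$ is independent of $\eta$, and $\E\wh\sigma\le\sigma$.
Integrating over $\{\eta=2\}$ and applying the Cauchy--Schwarz inequality, we
obtain
\[
\frac15\,(4\sigma-3\sigma)\,\frac d3\le2\sqrt{n\,\cR_Q(\wh S_*,0)\,\sigma d}.
\]
Thus $n\cR_Q(\wh S_*,0)\ge\sigma d/900\ge n^{1/6}/900$. Finally,
$2k/(2k+1)>5/6$ for $k\ge3$.
\end{proof}

\section{Upper bound}\label{sec:Up}

\subsection{Known smoothness}

This step is the usual computation for Pinsker's weights, as in \cite{KP2}.
Take $\alpha=(k,\ve[r/(\sigma^*\ve)])$ and $\gamma^0=\gamma^\alpha$. Then
$\gamma^0\in\Gamma$ for large $n$, and $\omega_\alpha\sim\omega$.

\begin{theorem}\label{Th:Kn}
Under \CC, we have
$\sup_{S\in W_r^k}\cR_n^*(\wh S_{\gamma^0},S)\le(1+o(1))\Delta_n$.
\end{theorem}

\begin{proof}
Put $j_0=\omega_\alpha/(1+\ln n)$, so that $j_0\to\infty$ and $j_0=o(\omega)$.
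The number $1-\gamma_j^0$ is zero for $j\le j_0$ and never exceeds
$(j/\omega_\alpha)^k$. Also $\E_Q\xi_{j,n}^2\le\sigma^*$ by \eqref{noise}.
Hence \eqref{risk}, \eqref{aj} and a Riemann sum give
\[
\cR_n^*(\wh S_{\gamma^0},S)
\le\frac{r}{\omega_\alpha^{2k}}\sup_{j>j_0}\frac{j^{2k}}{a_j}+v|\gamma^0|^2
\sim\frac{r}{(\pi\omega)^{2k}}+v\omega\int_0^1\lambda^2 .
\]
By \eqref{const}, the last expression equals $\Delta_n$.
\end{proof}

\subsection{Unknown smoothness}\label{sec:Un}

\begin{proof}[Proof of Theorem~\ref{Th:Or}]
Fix $Q\in\cQ_n^*$ and $S\in W_r^k$. Write $\sigma=\sigma(Q)$,
$\Lb_2=\Lb_{2,n}(Q)$ and $\|X\|_Q=(\E_{Q,S}X^2)^{1/2}$. The constant $C$ may
change from line to line. By \CC, for nonrandom $u,x\in\mathbb R^n$,
\begin{equation}\label{moment}
\Bigl\|\sum_{j\le n}\bigl(u_j\xi_{j,n}+x_j(\xi_{j,n}^2-\sigma)\bigr)\Bigr\|_Q
\le\sqrt{\sigma^*}\,|u|+l_n\max_j|x_j|+\sqrt{\Lb_2}\,|x| .
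\end{equation}
The bound on $\Lb_{1,n}$ also gives $\sigma\le\sigma^*+l_n/n\le C$. As in
\cite{KP1}, we expand
\[
\sqrt n\,(\wh\sigma-\sigma)=\sum_{\sqrt n<j\le n}
\Bigl(\sqrt n\,\theta_j^2+2\theta_j\xi_{j,n}
+\frac{\xi_{j,n}^2-\sigma}{\sqrt n}\Bigr)-\frac{[\sqrt n]}{\sqrt n}\,\sigma .
\]
Since $\sum_{j>\sqrt n}\theta_j^2\le r/n$ by \eqref{aj}, inequality
\eqref{moment} yields
\begin{equation}\label{sigma}
\sqrt n\,\|\wh\sigma-\sigma\|_Q\le Cl_n .
\end{equation}

For $\gamma\in\Gamma$ put $b_j=\sqrt n(1-\gamma_j)\theta_j$, $j\ge1$, and
define the nonrandom number $s(\gamma)>0$ by
\[
s^2(\gamma)=|b|^2+(1+\rho)\sigma|\gamma|^2+\kappa .
\]
Then
\begin{equation}\label{scale}
\max\bigl(|b|,\ l_n,\ \sqrt{\Lb_2}\,|\gamma|\bigr)\le\sqrt\kappa\,s(\gamma).
\end{equation}
For the first two entries this follows from $1\le l_n\le\kappa$. For the
third, we have $\Lb_2|\gamma|^2\le\kappa\sigma|\gamma|^2$ under \DD, and
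$\Lb_2|\gamma|^2\le l_n\mu\le\kappa^2$ otherwise.

We compare both the cost and the loss with $s^2$. Expanding the squares gives
\begin{equation}\label{expand}
nJ_n(\gamma)=s^2(\gamma)+U(\gamma)-K,\qquad
n\|\wh S_\gamma-S\|^2\le s^2(\gamma)+V(\gamma),
\end{equation}
where $K=\kappa+n\|S\|^2+2\sqrt n\sum_{j\le n}\theta_j\xi_{j,n}$ does not
depend on $\gamma$, and
\begin{align*}
U(\gamma)&=\sum_{j\le n}\Bigl(2(1-\gamma_j)b_j\xi_{j,n}
+(\gamma_j^2-2\gamma_j)(\xi_{j,n}^2-\sigma)\Bigr)
+(\wh\sigma-\sigma)\sum_j(2\gamma_j+\rho\gamma_j^2),\\
V(\gamma)&=\sum_{j\le n}\Bigl(-2\gamma_jb_j\xi_{j,n}
+\gamma_j^2(\xi_{j,n}^2-\sigma)\Bigr).
\end{align*}
The two sums over $j\le n$ have the form \eqref{moment} with
$|u_j|\le2|b_j|$ and $|x_j|\le2\gamma_j$. The factor multiplying
$\wh\sigma-\sigma$ is at most $3\mu\le3\sqrt n$. So
\eqref{moment}--\eqref{scale} give
$\|U(\gamma)\|_Q+\|V(\gamma)\|_Q\le C\sqrt\kappa\,s(\gamma)$. Bounding a
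maximum of squares by their sum, we find that
\[
Z=\max_{\gamma\in\Gamma}\frac{|U(\gamma)|+|V(\gamma)|}{s(\gamma)}
\qquad\text{satisfies}\qquad \|Z\|_Q\le C\sqrt{\nu\kappa}.
\]

Fix $\gamma\in\Gamma$. Since $J_n(\wh\gamma)\le J_n(\gamma)$, the first
relation in \eqref{expand} gives
\[
s^2(\wh\gamma)-s^2(\gamma)\le Z\bigl(s(\wh\gamma)+s(\gamma)\bigr),
\qquad\text{that is,}\qquad s(\wh\gamma)\le s(\gamma)+Z .
\]
The second relation then gives
$\sqrt n\,\|\wh S_*-S\|\le s(\wh\gamma)+Z\le s(\gamma)+2Z$. Therefore
\begin{equation}\label{final}
\sqrt{n\,\cR_Q(\wh S_*,S)}\le s(\gamma)+C\sqrt{\nu\kappa}.
\end{equation}
By \eqref{risk} and $\Lb_{1,n}(Q)\le l_n\le\kappa$, we have
$s^2(\gamma)\le(1+\rho)\,n\cR_n^*(\wh S_\gamma,S)+3\kappa$. Inserting this in
\eqref{final} and taking the supremum over $Q$ proves \eqref{oracle}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th:Up}]
The quantity $n\Delta_n$ has exact order $n^{1/(2k+1)}$. Under \DD\ the product
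$\nu\kappa$ is slow. Otherwise $\nu\kappa=n^{1/6+o(1)}$ and $k\le2$. In both
cases $\nu\kappa=o(n\Delta_n)$, so \eqref{upper} follows from
Theorems~\ref{Th:Or} and~\ref{Th:Kn} and from $\rho\to0$.

For the modified cost, take $\kappa=l_n\ln n$ and add $|\gamma|^2/\ln n$ to
$s^2(\gamma)$. Then \eqref{expand} is unchanged, and \eqref{scale} holds
because $\Lb_2|\gamma|^2\le\kappa|\gamma|^2/\ln n$. Hence \eqref{final} holds
with $\nu\kappa$ slow. At $\gamma=\gamma^0$ the added term is
$O(\omega/\ln n)=o(n\Delta_n)$, and \eqref{upper} follows in the same way.
\end{proof}

\section{Lower bound}\label{sec:Lo}

Since $Q_0\in\cQ_n^*$, Theorem~\ref{Th:Lo} follows from the corresponding
statement for white noise.

\begin{theorem}\label{Th:Wn}
We have
$\inf_{\wt S\in\Pi_n}\sup_{S\in W_r^k}\cR_{Q_0}(\wt S,S)\ge(1-o(1))\Delta_n$.
\end{theorem}

\begin{proof}
Let $\xi=\sqrt{\sigma^*}\,w$. Fix $0<q<1$, and put $N=[q\omega]$ and
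$\lambda_j=\lambda(j/N)$ for $1\le j<N$. We draw the signal from Pinsker's prior
\begin{equation}\label{prior}
S=\sum_{j<N}\theta_j\phi_j,\qquad
\theta_j\sim\mathcal N\Bigl(0,\frac{v\lambda_j}{1-\lambda_j}\Bigr),
\end{equation}
with the $\theta_j$ independent of each other and of $w$. By
Proposition~\ref{Pr:Fa}, the event $A=\{S\in W_r^k\}$ has probability tending
to one.

The residuals
\[
\zeta_j=\theta_j-\lambda_j\wh\theta_j
=(1-\lambda_j)\theta_j-\lambda_j\xi_{j,n}/\sqrt n,\qquad j<N,
\]
are independent centered Gaussian variables with variances
$v\lambda_j(1-\lambda_j)+v\lambda_j^2=v\lambda_j$. They are jointly Gaussian
with the process $y$, and for every $t\le n$
\[
\E\,\zeta_jy_t
=\bigl((1-\lambda_j)\E\theta_j^2-\lambda_jv\bigr)\int_0^t\phi_j(u)\dd u=0 .
\]
So the vector $\zeta$ is independent of the whole observed path.

Let $\wt S\in\Pi_n$. We may suppose that it takes values in $\cL_2[0,1]$,
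since any other value has infinite loss. The vector $h$ with coordinates
$h_j=\lambda_j\wh\theta_j-(\wt S,\phi_j)$, $j<N$, is a function of $y$ and is
therefore independent of $\zeta$. By Bessel's inequality,
$\|\wt S-S\|^2\ge|\zeta+h|^2$. Proposition~\ref{Pr:Ga} now gives
\[
\sup_{f\in W_r^k}\cR_{Q_0}(\wt S,f)\ge\E\,|\zeta+h|^2\one_A
\ge\Bigl(1-\sqrt{3\Pb(A^c)}\Bigr)\,v\sum_{j<N}\lambda_j-v .
\]
The right-hand side does not depend on $\wt S$. By \eqref{const} it is
equivalent to $vN\int_0^1\lambda\sim q\Delta_n$. Letting $q\to1$ completes the
proof.
\end{proof}

\renewcommand{\thetheorem}{A.\arabic{theorem}}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\section{Appendix}

\subsection{A property of the prior \eqref{prior}}

\begin{proposition}\label{Pr:Fa}
For fixed $0<q<1$, the random function \eqref{prior} satisfies
$\Pb(S\in W_r^k)\to1$.
\end{proposition}

\begin{proof}
As $S$ is a trigonometric polynomial, it belongs to $W_r^k$ exactly when
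$T=\sum_{j<N}a_j\theta_j^2\le r$. Since $1-\lambda_j=(j/N)^k$,
\[
m_j:=a_j\E\theta_j^2=vN^{2k}\,\frac{a_j}{j^{2k}}\,\lambda_j(1-\lambda_j).
\]
By \eqref{aj} and \eqref{const}, we have $\max_jm_j=O(1/N)$ and
\[
\E T\sim v\pi^{2k}N^{2k+1}\int_0^1\lambda(1-\lambda)\to q^{2k+1}r<r .
\]
Also $\operatorname{Var}T=2\sum_{j<N}m_j^2=O(1/N)$. Chebyshev's inequality
gives $\Pb(T>r)\to0$.
\end{proof}

\subsection{Lower bound for a shifted Gaussian vector}

\begin{proposition}\label{Pr:Ga}
Let $\zeta$ be a finite vector of independent centered Gaussian variables with
variances at most $v$, and let $h$ be a random vector independent of $\zeta$.
Then for every event $A$
\[
\E\,|\zeta+h|^2\one_A\ge\Bigl(1-\sqrt{3\Pb(A^c)}\Bigr)\E|\zeta|^2-v .
\]
\end{proposition}

\begin{proof}
Let $e=h/|h|$, or a fixed unit vector if $h=0$. Adding $h$ does not change the
component of $\zeta$ orthogonal to $e$, so
$|\zeta+h|^2\ge|\zeta|^2-(\zeta,e)^2$. Hence
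\[
\E\,|\zeta+h|^2\one_A\ge\E|\zeta|^2-\E\,|\zeta|^2\one_{A^c}-\E(\zeta,e)^2 .
\]
The last expectation is at most $v$, because $e$ is independent of $\zeta$.
For the middle one, apply the Cauchy--Schwarz inequality together with
\[
\E|\zeta|^4=(\E|\zeta|^2)^2+2\sum_j(\E\zeta_j^2)^2\le3(\E|\zeta|^2)^2 .
\qedhere
\]
\end{proof}

\end{document}
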